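# Hypothesis Testing with Conditional Queries to Latent Mixtures: Learnability and the Exact Exponent of Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricting the outputs of a model can change the relative probabilities of the outputs that remain. This occurs when the restriction is applied after an unobserved state has been drawn. We ask whether a test suite fixed in advance can still replace interaction. In our model, each query draws one of $k$ latent states and returns a sample from that state's distribution on $N$ outcomes, conditioned on the queried event. We show that two hypothesis classes are learnable exactly when they are uniformly separated on events of size at most $2k$, and that size $2k-1$ does not suffice. We then simulate any $T$-query adaptive policy, within $\rho$ in total variation, from $O_k(N^{4k-2}T\rho^{-2}\log^2N)$ non-adaptive queries. The simulation needs no assumption of separation, minimum mass or identifiability. A matching family shows that the worst-case adaptivity gap is $\widetilde\Theta_{k,\varepsilon}(N^{4k-2})$. The case $k=1$ is the quadratic gap of Xu (2026), so each further latent state multiplies the value of interaction by $N^4$. The lower bound holds for systems arbitrarily close to exact conditioning, and it becomes exponential when $k$ is proportional to $N$.

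## 1 Introduction

An evaluator can prepare every test in advance or let each response determine the next test. Xu (2026) compared these designs for a system that answers a query $A$ with a sample from $P(\cdot\mid A)$, where $P$ is a single distribution on $N$ outcomes. In that model, interaction reduces the number of queries by a factor of $\Theta(N^2)$ in the worst case. The model assumes that a query never changes the relative probabilities of the outcomes it allows. Xu leaves open whether the conclusions survive coupling between queries and responses, even weak coupling.

Unobserved state is a basic source of such coupling. Suppose that a system first draws a context, a reasoning trace or an expert, and that the evaluator's mask acts only on the final output. The response to $A$ then has law
$$
Q_A=\sum_{s=1}^k\lambda_sP_s(\cdot\mid A).
$$
In general, no single distribution has these laws as its conditionals. This is the mixed logit model of discrete choice, which approximates any random utility model as $k$ grows (McFadden and Train, 2000).

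We ask which pairs of hypothesis classes are learnable in this model, and how many more queries a fixed suite needs than an adaptive tester. The methods for one distribution do not answer either question. Responses to pairs no longer determine responses to larger events. The coupling-from-the-past sampler of Fotakis et al. (2022), on which Xu's simulation rests, requires $Q_A(\cdot\mid B)=Q_B$, and this fails for mixtures. Recovering the components is also impossible in general, since different mixtures can have the same response laws.

Conditional distribution testing was introduced by Chakraborty et al. (2013) and Canonne et al. (2015). Its non-adaptive complexity is nearly settled for uniformity, identity and equivalence (Kamath and Tzamos, 2019; Kamath, 2026). Chierichetti et al. (2026) learn all conditionals of one distribution from $\widetilde\Theta(N^2)$ non-adaptive queries at fixed accuracy. Work on mixtures has studied parameter recovery under incoherence conditions (Oh and Shah, 2014) and for two components (Chierichetti et al., 2018; Tang, 2020). For unrestricted random utility models, events of size about $\sqrt N$ are necessary and sufficient for constant accuracy (Chierichetti et al., 2024). We know of no earlier determination of the adaptivity gap for any $k\ge2$.

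We prove three results.

- **A characterization of learnability.** The squared Hellinger distance between two mixtures on any event is at most $O_k(N^{4k-2})$ times its average over events of size at most $2k$. Separation on these small events is therefore equivalent to learnability.

- **A universal simulation that is linear in the adaptive budget.** One random suite of small events serves every policy. Learning the whole model first would lose a further factor of $N$. We avoid that loss with an estimator fitted separately for each requested event.

- **A matching lower bound.** For $N\ge9$ and $2\le k\le N/2$, the worst-case gap at error $\varepsilon$ satisfies
$$
c_\varepsilon\,C^{-k}\Big(\frac Nk\Big)^{4k-2}\;\le\;\mathsf G_{N,k}(\varepsilon)\;\le\;C_\varepsilon\,C^{k}\Big(\frac Nk\Big)^{4k-2}\log^2N,
$$
where $C$ is an absolute constant. The lower bound holds under arbitrarily weak coupling.

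A fixed suite therefore has polynomial overhead for every fixed number of latent states. The exponent is set by that number and does not decrease as the coupling weakens.

## 2 Problem Setup

**Mixtures and conditional queries.** Let $\mathcal X=[N]$ and assume $N\ge2k$. A *$k$-mixture* $Q$ consists of a probability vector $(\lambda_1,\dots,\lambda_k)$ and full-support distributions $P_1,\dots,P_k$ on $\mathcal X$. Write $\mathcal M_k$ for the set of $k$-mixtures. A query is a nonempty event $A\subseteq\mathcal X$. It returns an independent sample from $Q_A=\sum_s\lambda_sP_s(\cdot\mid A)$, and the state $s$ is not revealed.

We call $Q$ *$\delta$-weakly coupled* if some full-support $P$ satisfies
$$
e^{-\delta}P(y\mid A)\le Q_A(y)\le e^{\delta}P(y\mid A)\qquad\text{for all }y\in A\subseteq\mathcal X .
$$

**Testers, risk and the gap.** We use the definitions of Xu (2026) with $\mathcal M_k$ as the model. Given nonempty classes $\mathcal P_0,\mathcal P_1\subseteq\mathcal M_k$, a tester must decide which class contains $Q$. Testers may be randomized and have unlimited computation. An adaptive tester chooses each query from the history so far. A non-adaptive tester chooses all queries before seeing a response.

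Let $R_T^{\rm ad}$ and $R_T^{\rm na}$ be the minimax error probabilities with $T$ queries. The pair of classes is *learnable* under a protocol if its risk tends to zero. For $\varepsilon\in(0,1/2)$, let $T^\star_{\rm ad}$ and $T^\star_{\rm na}$ be the least budgets with risk at most $\varepsilon$. The gap $\mathsf G_{N,k}(\varepsilon)$ is the supremum of $T^\star_{\rm na}/T^\star_{\rm ad}$ over pairs with $1\le T^\star_{\rm ad}<\infty$.

**Notation.** Throughout,
$$
K=2k,\qquad \nu=N/k,\qquad \Gamma=\nu^{2K-2}=(N/k)^{4k-2}.
$$
We write $a\lesssim b$ when $a\le C^kb$ for an absolute constant $C$. Thus factors polynomial in $k$ are absorbed, and $N\lesssim\nu$. For a function $f$ on outcomes, $f(Y)$ means $\sum_{y\in Y}f(y)$.

**The small-event design.** Choose $b$ uniformly from $\{2,\dots,K\}$, and then choose a uniform $b$-subset $B$ of $\mathcal X$. Each $b$-subset has probability $\mu_b=1/\big((K-1)\binom Nb\big)$. Since $k^j/j!\le e^k$,
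$$
\binom Nj\le e^k\nu^j\quad(j\ge0),\qquad \mu_b^{-1}\lesssim\nu^b. \tag{1}
$$
The query and its response have joint law $\mathbb P_Q(B,y)=\mu_{|B|}Q_B(y)$.

**Hellinger distance.** Let $h^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$, so that $\operatorname{TV}\le h$. Define
$$
d(Q,Q')^2:=h^2(\mathbb P_Q,\mathbb P_{Q'})=\sum_{2\le|B|\le K}\mu_{|B|}\,h^2(Q_B,Q'_B).
$$
We use two elementary facts. For $a,a'\ge0$ and $\xi=|\sqrt a-\sqrt{a'}|$,
$$
|a-a'|=2\xi\sqrt{\min(a,a')}+\xi^2. \tag{2}
$$
For nonnegative functions $\alpha$ and $\beta$,
$$
|p-q|\le\sqrt{(p+q)\alpha}+\beta\ \text{ pointwise}
\quad\Longrightarrow\quad
h^2(p,q)\le\sum_y\big(4\alpha(y)+2\beta(y)\big). \tag{3}
$$
To see (3), note that $(\sqrt p-\sqrt q)^2\le\min\{(p-q)^2/(p+q),\,|p-q|\}$, and that $|p-q|$ is at most twice the larger of the two terms bounding it.

## 3 Exact Characterization of Learnability for Latent Mixtures

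We express the difference between two mixtures on an arbitrary event through their differences on small events. The resulting identity gives the learnability criterion and is also the basis of the simulation.

**Theorem 3.1 (Exact learnability criterion).** *For all $Q,Q'\in\mathcal M_k$ and every nonempty event $A$,*
$$
h^2(Q_A,Q'_A)\lesssim\Gamma\,d(Q,Q')^2. \tag{4}
$$
*Let $\Delta=\inf\{d(Q,Q'):Q\in\mathcal P_0,\,Q'\in\mathcal P_1\}$. If $\Delta>0$, the classes are learnable under both protocols. If $\Delta=0$, then $R_T^{\rm ad}=R_T^{\rm na}=1/2$ for every $T$.*

The size $2k$ in the definition of $d$ is optimal. Appendix B gives two $k$-mixtures that agree on all smaller events and differ on an event of size $2k$.

**An identity for pairs of outcomes.** Fix $Q$, $Q'$ and $A$. List the $K$ components of the two mixtures together. Let $p_r$ be the $r$-th component conditioned on $A$. Let $c_r$ be its mixing weight, negated if the component belongs to $Q'$. For $y\in B\subseteq A$, put
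$$
f_B(y):=Q_B(y)-Q'_B(y)=\sum_{r=1}^Kc_r\frac{p_r(y)}{p_r(B)},\qquad f:=f_A,\qquad m:=Q_A+Q'_A=\sum_r|c_r|\,p_r .
$$

Choose any index $s\in[K]$, which we call the *pivot*. Let $Q^\circ\in\{Q,Q'\}$ be the mixture that does not contain component $s$, and set
$$
W(B):=\prod_{r\ne s}p_r(B).
$$
Draw $Z_r\sim p_r$ independently for $r\ne s$, and let $Z$ be the set of values obtained. Then $W(B)=\Pr(Z\subseteq B)$. Every denominator in $Q^\circ_B$ is a factor of $W(B)$, so
$$
W(B)\,Q^\circ_B(y)\le Q^\circ_A(y)\le m(y). \tag{5}
$$

In this section and the next, sums over $B$ range over subsets of $A$ with $2\le|B|\le K$, and sums over $b$ range over their sizes. Define
$$
\gamma_b:=\sum_{i=0}^{K-b}(-1)^i\binom{|A|-b}{i}.
$$
This equals $1$ if $b=|A|$, and $(-1)^{K-b}\binom{|A|-b-1}{K-b}$ otherwise. Hence $|\gamma_b|\le\binom N{K-b}$, and (1) gives
$$
\frac{|\gamma_b|}{\mu_b}\lesssim\nu^K,\qquad \frac{\gamma_b^2\,\nu^{b-2}}{\mu_b}\lesssim\Gamma. \tag{6}
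$$
For distinct $y,z\in A$ and for $Y\subseteq A\setminus\{z\}$, put
$$
F(y,z):=\sum_{B\ni y,z}\gamma_{|B|}W(B)f_B(y),\qquad F(Y,z):=\sum_{y\in Y}F(y,z).
$$

**Lemma 3.2 (Pair identity).** *For every pivot $s$ and all distinct $y,z\in A$,*
$$
p_s(z)f(y)-p_s(y)f(z)=p_s(z)F(y,z)-p_s(y)F(z,y). \tag{7}
$$

*Proof.* For any set $B$ with $\{y,z\}\subseteq B\subseteq A$, let $g(B)=W(B)\,[p_s(z)f_B(y)-p_s(y)f_B(z)]$. The contribution of component $s$ cancels, leaving
$$
g(B)=\sum_{r\ne s}c_r\big(p_s(z)p_r(y)-p_s(y)p_r(z)\big)\prod_{t\ne r,s}p_t(B).
$$
This is a polynomial of degree at most $K-2$ in the membership indicators of the elements of $A\setminus\{y,z\}$. Its Möbius coefficients of higher order therefore vanish, and
$$
g(A)=\sum_{\substack{\{y,z\}\subseteq S\subseteq A\\|S|\le K}}\ \sum_{\{y,z\}\subseteq B\subseteq S}(-1)^{|S|-|B|}g(B)=\sum_{B\ni y,z}\gamma_{|B|}\,g(B).
$$
Since $W(A)=1$, this is (7). ∎

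For $k=1$, the lemma reduces to the two-by-two determinant identity used by Xu (2026).

**Choosing the pivot.** Given a nonempty $R\subseteq A$, take a pivot maximizing $|c_s|p_s(R)$, and let $\varphi=p_s(\cdot\mid R)$. Sum (7) over $z\in R\setminus\{y\}$ and divide by $p_s(R)$. For $y\in R$, this yields
$$
f(y)=\varphi(y)\big[f(R)-F(R\setminus\{y\},y)\big]+\sum_{z\in R\setminus\{y\}}\varphi(z)F(y,z). \tag{8}
$$
The choice of pivot ensures $|c_s|p_s(R)\ge m(R)/K$. Therefore $\varphi(y)\le Km(y)/m(R)$, and
$$
\varphi(y)\sqrt{m(R)}\le\sqrt{K\,m(y)\,\varphi(y)}. \tag{9}
$$

**Bounding sums over small events.** Write $\xi_B(y)=|\sqrt{Q_B(y)}-\sqrt{Q'_B(y)}|$ and $D(y)=\sum_{B\ni y}\mu_{|B|}\,\xi_B(y)^2$. Then $D(A)\le d(Q,Q')^2$.

**Lemma 3.3 (Weighted sums).** *Let $z\in A$, $Y\subseteq A\setminus\{z\}$ and $\theta\ge0$. Suppose that $0\le w(B,y)\le W(B)$ and that*
$$
\sum_{B\ni y,z,\ |B|=b}w(B,y)\le\theta e^k\nu^{b-2}\qquad\text{for all }y\in Y\text{ and all }b .
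$$
*Then*
$$
\Big|\sum_{y\in Y}\sum_{B\ni y,z}\gamma_{|B|}\,w(B,y)f_B(y)\Big|\lesssim\sqrt{\theta\,\Gamma\,m(Y)D(Y)}+\nu^KD(Y).
$$

*Proof.* By (2), $|f_B(y)|\le2\xi_B(y)\sqrt{Q_B^\circ(y)}+\xi_B(y)^2$. Since $w\le1$, the terms $\xi_B(y)^2$ contribute $\lesssim\nu^KD(Y)$ by (6). By Cauchy–Schwarz, the other terms contribute at most
$$
2\sqrt{D(Y)}\,\Big(\sum_{y\in Y}\sum_{B\ni y,z}\frac{\gamma_{|B|}^2}{\mu_{|B|}}\,w(B,y)^2Q_B^\circ(y)\Big)^{1/2}.
$$
By (5), $w(B,y)^2Q_B^\circ(y)\le w(B,y)m(y)$. The hypothesis and (6) then show that the double sum is $\lesssim\theta\,\Gamma m(Y)$. ∎

**Proof of (4).** Take $R=A$ in (8), so that $f(R)=0$. By (1), Lemma 3.3 applies with $w=W$ and $\theta=1$. Together with (9), it gives
$$
|f(y)|\lesssim\sqrt{m(y)\,\Gamma\,\big(\varphi(y)D(A)+D(y)\big)}+\nu^K\big(\varphi(y)D(A)+D(y)\big).
$$
Now (3) yields $h^2(Q_A,Q'_A)\lesssim(\Gamma+\nu^K)D(A)$. Since $\nu^K\le\Gamma$, inequality (4) follows.

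**Sufficiency of positive separation.** Sample repeatedly from the small-event design. The sample space is finite, so the empirical distribution converges in probability to $\mathbb P_Q$ in Hellinger distance, uniformly in $Q$. Once the distance is below $\Delta/2$, the nearer class is the correct one.

**Zero separation forces risk $1/2$.** Couple the runs of a $T$-query tester under $Q$ and $Q'$ one response at a time. The transcript laws are within $T\max_Ah(Q_A,Q'_A)$ in total variation. If $\Delta=0$, inequality (4) makes this arbitrarily small for some $Q\in\mathcal P_0$ and $Q'\in\mathcal P_1$. The worst-case error is then at least $1/2$, which a fair coin attains. This proves Theorem 3.1. ∎

## 4 Non-Adaptive Simulation from Small Events

Inequality (4) compares two given mixtures. A simulator must handle an unknown mixture with about $kN$ parameters. Estimating it in the distance $d$ and then applying (4) costs about $N\Gamma$ samples per adaptive query. This section removes the factor $N$.

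**Theorem 4.1 (Universal transcript simulation).** *Let $k\ge2$. From $2L$ independent observations of the small-event design, Algorithm 1 produces a distribution $\widehat Q_A$ for every nonempty event $A$, with*
$$
\sup_{Q\in\mathcal M_k}\ \max_A\ \mathbb E\,h^2(Q_A,\widehat Q_A)\lesssim\frac{\Gamma\log^2N}{L}. \tag{10}
$$
*Moreover, for an absolute constant $C$, suppose that $L\ge C^k\,\Gamma\,T\rho^{-2}\log^2N$. Then for every $Q\in\mathcal M_k$ and every $T$-query adaptive policy, the simulated and true transcript laws are within $\rho$ in total variation.*

**Construction.** The first half of the data gives a pilot estimate $\widetilde Q\in\mathcal M_k$. Given $A$, define the *loss score* of $z\in A$ by
$$
\ell_Q(z):=\sum_{y\in A\setminus\{z\}}Q_{\{y,z\}}(y).
$$
Order $A$ as $x_1,x_2,\dots$ by increasing $\ell_{\widetilde Q}$, breaking ties by label. Partition it into at most $1+\log_2N$ *blocks* $R_j=\{x_i:2^j\le i<2^{j+1}\}$.

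Let $\mathcal Y$ consist of the singletons of $A$, the blocks $R$, their complements $A\setminus R$, and the sets $R\setminus\{y\}$ with $y\in R$. Thus $|\mathcal Y|\le4N$. Let $\mathcal E_A$ be the family of sets
$$
E(b,S,Y):=\{(B,y):\ |B|=b,\ S\subseteq B\subseteq A,\ y\in Y\cap B\},
$$
where $2\le b\le K$, $S\subseteq A$, $|S|\le K$ and $Y\in\mathcal Y$. Then $\log|\mathcal E_A|=O(k\log N)$.

> **Algorithm 1: Simulating an adaptive policy from small events**
>
> *Data collection*
>
> 1. Draw $2L$ events independently from the small-event design and query each once.
>
> *Offline simulation*
>
> 2. Compute $\widetilde Q$ from the first $L$ observations as in Step 1 below. Let $\widehat{\mathbb P}$ be the empirical distribution of the remaining $L$.
> 3. For each requested event $A$, choose $Q'\in\mathcal M_k$ within $L^{-1/2}$ of the infimum of
> $$J_A(Q'):=\max\Big\{\frac{d(Q',\widetilde Q)}{\sqrt N},\ \max_{E\in\mathcal E_A}\Big|\sqrt{\mathbb P_{Q'}(E)}-\sqrt{\widehat{\mathbb P}(E)}\Big|\Big\}.$$
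> The choice depends only on $A$ and the data. Set $\widehat Q_A=Q'_A$.
> 4. Run the policy, answering each query $A_t$ with a fresh draw from $\widehat Q_{A_t}$.

**Step 1: a pilot estimate.** Lemma A.4 shows that every $d$-ball in $\mathcal M_k$ is covered by $\exp(O(k^2N\log N))$ balls of half its radius. The Le Cam–Birgé theorem (Fact A.1) therefore supplies an estimator with
$$
\mathbb E\,d(Q,\widetilde Q)^2\lesssim\frac{N\log N}{L}. \tag{11}
$$

**Step 2: the pooled statistics remove the factor $N$.** The next lemma is deterministic. It allows the squared distance $d^2$ to be $N$ times larger than (4) would require, provided that the probabilities of the sets in $\mathcal E_A$ are accurate.

**Lemma 4.2.** *Let $k\ge2$, and construct $\mathcal E_A$ from any $\widetilde Q\in\mathcal M_k$. Suppose that $Q,Q'\in\mathcal M_k$ satisfy $d(Q,\widetilde Q)^2\le N\eta$, $d(Q',\widetilde Q)^2\le N\eta$, and*
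$$
\Big(\sqrt{\mathbb P_Q(E)}-\sqrt{\mathbb P_{Q'}(E)}\Big)^2\le\eta\qquad\text{for all }E\in\mathcal E_A .
$$
*Then $h^2(Q_A,Q'_A)\lesssim\Gamma\eta\log N$.*

*Proof.* Since $h^2\le2$, we may assume $\eta\le1/\Gamma$. We use the notation of Section 3. The triangle inequality gives $D(A)\le4N\eta$. By (2), for every pivot and every $E\in\mathcal E_A$,
$$
|\mathbb P_Q(E)-\mathbb P_{Q'}(E)|\le2\sqrt{\eta\,\mathbb P_{Q^\circ}(E)}+\eta. \tag{12}
$$
We bound each term of (8), one block at a time.

*(a) Pooled sums.* Fix any pivot, a set $Y\in\mathcal Y$, and $z\in A\setminus Y$. Let $E_b=E(b,Z\cup\{z\},Y)$. This is a random member of $\mathcal E_A$, because $|Z\cup\{z\}|\le K$. Since $W(B)=\Pr(Z\subseteq B)$,
$$
F(Y,z)=\sum_b\frac{\gamma_b}{\mu_b}\,\mathbb E_Z\big[\mathbb P_Q(E_b)-\mathbb P_{Q'}(E_b)\big].
$$
By (5),
$$
\mathbb E_Z\,\mathbb P_{Q^\circ}(E_b)=\mu_b\sum_{y\in Y}\ \sum_{B\ni y,z,\ |B|=b}W(B)Q_B^\circ(y)\le\mu_b\binom N{b-2}m(Y).
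$$
Applying (12), Jensen's inequality, (1) and (6), we obtain
$$
|F(Y,z)|\lesssim\sqrt{\Gamma\eta\,m(Y)}+\nu^K\eta. \tag{13}
$$

*(b) Block totals.* In this part, use a pivot with $|c_s|\ge1/k$. For a block $R$, sum (7) over $y\in R$ and $z\in A\setminus R$. Since $f(A)=0$,
$$
f(R)=\sum_{z\in A\setminus R}p_s(z)F(R,z)-\sum_{y\in R}p_s(y)F(A\setminus R,y).
$$
We have $p_s(R)\le\sqrt{p_s(R)}\le\sqrt{k\,m(R)}$ and $m(A)=2$. Hence (13) gives
$$
|f(R)|\lesssim\sqrt{\Gamma\eta\,m(R)}+\nu^K\eta. \tag{14}
$$
This bound does not involve the pivot. In the remaining parts, we use the pivot chosen for $R$ in (8).

*(c) Pairs within a block have small weight.* We claim that
$$
\sum_{y\in R\setminus\{z\}}W(\{y,z\})\lesssim1\qquad\text{for every }z\in R. \tag{15}
$$
Write $z=x_i$, so that $|R|\le i$. Each pair among $x_1,\dots,x_i$ contributes $1$ to the sum of their loss scores. Since $z$ has the largest of these scores, $\ell_{\widetilde Q}(z)\ge(i-1)/2$. By Cauchy–Schwarz,
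$$
|\ell_{Q^\circ}(z)-\ell_{\widetilde Q}(z)|\le\sum_{y\in A\setminus\{z\}}h\big(Q^\circ_{\{y,z\}},\widetilde Q_{\{y,z\}}\big)\le\sqrt{N/\mu_2}\;d(Q^\circ,\widetilde Q)\lesssim\sqrt{\nu^4\eta}\le1 .
$$
The last inequality uses $\eta\le1/\Gamma$ and $k\ge2$. Therefore $|R|\lesssim1+\ell_{Q^\circ}(z)$.

Summing over the components $r$ of $Q^\circ$, whose weights total one, we also have
$$
1+\ell_{Q^\circ}(z)=\sum_r|c_r|\Big(1+\sum_{y\in A\setminus\{z\}}\frac{p_r(y)}{p_r(y)+p_r(z)}\Big)\le\sum_r\frac{|c_r|}{p_r(z)}.
$$
Some component $r$ of $Q^\circ$ thus satisfies $|R|\,p_r(z)\lesssim1$. It is not the pivot, so $W(\{y,z\})\le p_r(y)+p_r(z)$. Summing over $y$ proves (15).

*(d) Individual terms.* For distinct $y,z\in R$, write $\omega=W(\{y,z\})$ and split $F(y,z)=F_1+F_2$, where
$$
F_1=\omega\sum_{B\ni y,z}\gamma_{|B|}f_B(y),\qquad F_2=\sum_{B\ni y,z}\gamma_{|B|}\big(W(B)-\omega\big)f_B(y).
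$$
For $F_1$, let $E'_b=E(b,\{z\},\{y\})$. Then $F_1=\omega\sum_b(\gamma_b/\mu_b)\,[\mathbb P_Q(E'_b)-\mathbb P_{Q'}(E'_b)]$. Since $\omega\le W(B)$ whenever $B\ni y,z$, inequality (5) gives $\omega\,\mathbb P_{Q^\circ}(E'_b)\le\mu_b\binom N{b-2}m(y)$. By (12) and (6),
$$
|F_1|\lesssim\sqrt{\Gamma\eta\,\omega\,m(y)}+\nu^K\eta. \tag{16}
$$

For $F_2$, note that $W(B)-\omega=\Pr(Z\subseteq B,\ Z\not\subseteq\{y,z\})$, which is zero for $|B|=2$. If $Z\not\subseteq\{y,z\}$, then at most $\binom N{b-3}$ sets of size $b\ge3$ contain $Z\cup\{y,z\}$. Lemma 3.3 therefore applies with $\theta=1/\nu$, and
$$
|F_2|\lesssim\sqrt{\Gamma\,m(y)D(y)/\nu}+\nu^KD(y). \tag{17}
$$

*(e) Summation.* Substitute (13), (14), (16) and (17) into (8). Use (9) for the bracketed term and Jensen's inequality for the sum over $z$. For $y\in R$, this gives $|f(y)|\le\sqrt{m(y)\alpha(y)}+\beta(y)$, where
$$
\alpha(y)\lesssim\Gamma\eta\Big(\varphi(y)+\sum_{z\in R\setminus\{y\}}\varphi(z)W(\{y,z\})\Big)+\frac{\Gamma D(y)}{\nu},
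\qquad
\beta(y)\lesssim\nu^K\big(\eta+D(y)\big).
$$
By (15), $\alpha(R)\lesssim\Gamma\eta+\Gamma D(R)/\nu$. There are $O(\log N)$ blocks and $D(A)\lesssim\nu\eta$, so $\alpha(A)\lesssim\Gamma\eta\log N$. Also $\beta(A)\lesssim\nu^{K+1}\eta\le\Gamma\eta$, because $K\ge4$. The lemma follows from (3). ∎

**Step 3: the risk on one event.** Fix $A$ and condition on the first half of the data, which fixes $\mathcal E_A$. The binomial Chernoff bound and the inequality $\mathrm{KL}\ge h^2$ give, for each $E\in\mathcal E_A$,
$$
\Pr\Big[\Big(\sqrt{\widehat{\mathbb P}(E)}-\sqrt{\mathbb P_Q(E)}\Big)^2\ge t\Big]\le2e^{-Lt}.
$$
By a union bound and integration, the largest of these squared deviations has expectation at most $(1+\log(2|\mathcal E_A|))/L$. Together with (11), this shows that
$$
\mathbb E\,J_A(Q)^2\lesssim\frac{\log N}{L}.
$$
The selected mixture satisfies $J_A(Q')\le J_A(Q)+L^{-1/2}$. Lemma 4.2 therefore applies with $\sqrt\eta=2J_A(Q)+L^{-1/2}$. Taking expectations proves (10).

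**Step 4: from one event to the transcript.** Fix the collected data. The true and simulated transcripts use the same policy and differ only in their response laws. By the Hellinger chain rule (Fact A.3), their squared Hellinger distance is at most an absolute constant times
$$
\mathbb E\sum_{t=1}^Th^2(Q_{A_t},\widehat Q_{A_t}).
$$
Here the events $A_t$ come from the *true* interaction, so their law does not depend on the collected data. Averaging over the data and applying (10) gives a bound $\lesssim T\,\Gamma(\log^2N)/L$. Convexity of total variation, the inequality $\operatorname{TV}\le h$ and Jensen's inequality complete the proof of Theorem 4.1. ∎

**Corollary 4.3 (Upper bound on the adaptivity gap).** *For $k\ge2$, we have $\mathsf G_{N,k}(\varepsilon)\le C_\varepsilon C^k\,\Gamma\log^2N$. The non-adaptive tester needs only events of size at most $2k$.*

*Proof.* Some adaptive tester with $T^\star_{\rm ad}$ queries has error at most $(\varepsilon+1/2)/2$. A majority vote over $O_\varepsilon(1)$ runs lowers the error to $\varepsilon/2$. Simulate the resulting policy with $\rho=\varepsilon/2$. ∎

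## 5 A Matching Lower Bound

In the hard family, the latent state changes the weight of a single outcome $x$, and only slightly. Under the two labels, the reciprocal of this weight has the same first $2k-2$ moments. The labels are best distinguished when $x$ competes with many light outcomes at once. About half of the outcomes are very heavy and suppress the signal in any query that contains them. An adaptive tester can identify and remove these outcomes, while a fixed query is likely to avoid them only if it is small.

The use of common atoms to dilute a signal, and the averaging argument, follow Xu (2026). Moment matching is standard for finite mixtures, where it gives the estimation rate $n^{-1/(4k-2)}$ for the mixing measure (Heinrich and Kahn, 2018; Wu and Yang, 2020).

**Construction of the hard family.** Let $N\ge9$ and $u=\lfloor(N-1)/2\rfloor$, so that $u\ge\max\{4,N/4\}$. Fix $\sigma\in(0,1/K]$. A *configuration* $(x,U)$ consists of an outcome $x$ and a set $U\subseteq\mathcal X\setminus\{x\}$ of size $u$. For $i=0,\dots,K-1$, let $P_i$ be proportional to the following weights.

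| Outcome | Weight in $P_i$ |
|---|---|
| each element of $U$ | $1$ |
| $x$ | $u/(1+i\sigma)$ |
| each remaining (heavy) outcome | $N\Gamma$ |

For a label $a\in\{0,1\}$, the mixture $Q^a$ gives weight $2^{2-K}\binom{K-1}i$ to each $P_i$ with $i\equiv a\pmod2$. There are $k$ such components, and their weights sum to one. Let $\mathcal P_a$ contain $Q^a$ for every configuration. Conditional probabilities under $P_i$ and $P_0$ differ by a factor of at most $1+K\sigma$, so all these mixtures are $K\sigma$-weakly coupled.

**Theorem 5.1 (Matching lower bound).** *Let $k\ge1$, $N\ge\max\{9,2k\}$, $\varepsilon\in(0,1/2)$ and $\delta>0$. For every sufficiently large $T$, there is a value of $\sigma$ for which the family is $\delta$-weakly coupled and*
$$
T^\star_{\rm ad}\le T,\qquad T^\star_{\rm na}\gtrsim\frac{(1-2\varepsilon)^2}{\log(2/\varepsilon)}\,\Gamma\,T .
$$

**Step 1: the information in one query.** A query $B$ has the same response law under both labels if $x\notin B$ or $B=\{x\}$. Otherwise, let $ut$ be the total weight of $B\setminus\{x\}$. Then $P_i(x\mid B)=1/(1+t+it\sigma)$. Conditional on a response other than $x$, the response law does not depend on $i$.

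For $v,w>0$, induction on $n$ gives the finite-difference formula
$$
\sum_{i=0}^n(-1)^i\binom ni\frac1{v+iw}=\frac{n!\,w^n}{\prod_{i=0}^n(v+iw)}. \tag{18}
$$
Setting $\kappa=2^{2-K}(K-1)!\,\sigma^{K-1}$, we obtain
$$
Q_B^0(x)-Q_B^1(x)=\frac{\kappa\,t^{K-1}}{\prod_{i=0}^{K-1}(1+t+it\sigma)}. \tag{19}
$$
The probability $q=Q_B^1(x)$ lies between $1/(1+2t)$ and $1/(1+t)$, so $q(1-q)\ge t/(2(1+t)^2)$. Bounding the KL divergence by the chi-squared divergence gives
$$
\mathrm{KL}(Q_B^0\,\|\,Q_B^1)\le\frac{2\kappa^2t^{2K-3}}{(1+t)^{2K-2}}\le2\kappa^2\min\{t^{4k-3},\,t^{-1}\}. \tag{20}
$$

**Step 2: an adaptive tester finds the informative event.** Choose $\sigma$ so that
$$
\kappa^2=6\cdot9^K\log(2/\varepsilon)/T .
$$
For large $T$, this ensures $K\sigma\le\min\{1,\delta\}$.

Query every pair an odd number of times, of order $\log(N/\varepsilon)$, and record its majority winner. Between outcomes from different rows of the table, the heavier one is returned with probability at least $2/3$. With probability at least $1-\varepsilon/2$, it wins in every such pair. In that case $x$ is the unique outcome with exactly $u$ wins, and $U$ is the set of outcomes it beats. For large $T$, this phase uses at most $T/2$ queries.

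Next query $U\cup\{x\}$ a total of $\lfloor T/2\rfloor$ times. Here $t=1$, so by (19) the two possible probabilities of $x$ are known numbers at least $3^{-K}\kappa$ apart. By Hoeffding's inequality, thresholding the frequency of $x$ at their midpoint has error at most
$$
\exp\big(-\lfloor T/2\rfloor\,9^{-K}\kappa^2/2\big)\le\varepsilon/2 .
$$
Thus $T^\star_{\rm ad}\le T$.

**Step 3: every fixed query is weak on average.** Draw the configuration uniformly, and fix $B$ with $|B|=j+1\ge2$. If $B$ contains $x$ and a heavy outcome, then $t\ge\Gamma$, and (20) is at most $2\kappa^2/\Gamma$.

The only other informative case is $x\in B\subseteq U\cup\{x\}$. Its probability is at most $\frac{j+1}N2^{-j}$, and in this case $t=j/u\le4j/N$. Using $j^n2^{-j}\le n^n$ with $n=4k-2$,
$$
\frac{j+1}N\,2^{-j}\Big(\frac{4j}N\Big)^{4k-3}\le2^{-j}\Big(\frac{4j}N\Big)^{4k-2}\le\frac{16^{4k-2}}{\Gamma}.
$$
Hence, for every event $B$ of any size,
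$$
\mathbb E_{x,U}\,\mathrm{KL}(Q_B^0\,\|\,Q_B^1)\lesssim\kappa^2/\Gamma. \tag{21}
$$

**Step 4: the non-adaptive budget.** Consider a randomized non-adaptive tester with $L$ queries. The law of its queries does not depend on the configuration or the label. By the KL chain rule and (21), there is a configuration whose two transcript laws have divergence $\lesssim L\kappa^2/\Gamma$.

Error at most $\varepsilon$ under both labels requires total variation at least $1-2\varepsilon$. Pinsker's inequality then gives
$$
L\gtrsim(1-2\varepsilon)^2\,\Gamma/\kappa^2. \tag{22}
$$
If the minimax risk is not attained, apply this bound at errors decreasing to $\varepsilon$. Substituting the value of $\kappa$ proves Theorem 5.1. ∎

Theorem 5.1 and Corollary 4.3 give the bounds stated in the introduction. We record two further consequences.

**Corollary 5.2 (Weak coupling does not preserve a polynomial gap).** *Fix $\varepsilon\in(0,1/2)$ and any $\delta>0$. Over $\delta$-weakly coupled mixtures with an unrestricted number of states, the worst-case adaptivity gap is $2^{\Theta(N)}$.*

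*Proof.* Take $k=\lfloor N/C'\rfloor$ in Theorem 5.1, with the absolute constant $C'$ large enough that $C^{-k}\Gamma\ge2^k$. For the upper bound, query every event $T$ times and replay the policy on the stored responses. ∎

**Corollary 5.3 (Non-adaptive learning of mixed logits).** *Fix $k\ge2$ and let $\zeta>0$ be sufficiently small in terms of $k$. Suppose that a learner must, for each $Q\in\mathcal M_k$ and each event $A$, estimate $Q_A$ within total variation $\zeta$ with probability $2/3$. If its queries are fixed before $A$ or any response is known, the optimal number of queries is*
$$
\Omega_k\big(N^{4k-2}/\zeta^2\big)\quad\text{and}\quad O_k\big(N^{4k-2}\log^2N/\zeta^2\big).
$$
*Accuracy on all events simultaneously is achievable with $O_k(N^{4k-1}\log N/\zeta^2)$ queries.*

*Proof.* The first upper bound follows from (10) and Markov's inequality. The simultaneous bound follows in the same way from (4) and (11).

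For the lower bound, take $\kappa=3^{K+1}\zeta$ and the configuration found in Step 4. Its two response laws on $U\cup\{x\}$ are at least $3\zeta$ apart. An accurate estimate therefore identifies the label, and (22) applies with $\varepsilon=1/3$. ∎

## 6 Scope and Limitations

The latent state is redrawn independently for each query. Our results cover queries that change the relative probabilities of responses. They do not cover a state that persists or is updated by the history. The coupling is also part of the system being tested: in Corollary 5.2, the two hypotheses differ in their coupling. Adversarial perturbation of an otherwise exact conditional oracle is a separate problem.

We determine the exponent of $N$ for every $k$. A factor of $\log^2N$ remains between the bounds for $k\ge2$, along with a factor exponential in $k$. Our simulation pays a factor of $\rho^{-2}$, whereas Xu's sampler for $k=1$ depends only logarithmically on $1/\rho$. We count queries only and do not claim that the estimators can be computed efficiently. Finally, the lower bound uses weak signals and a large adaptive budget, and particular evaluation tasks may have much smaller gaps.

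## Appendix A: Cited Results and the Covering Bound

**Fact A.1 (Le Cam, 1973; Birgé, 1983, 2006).** Let $\mathcal F$ be a family of distributions on a finite set, and let $V\ge1$. Suppose that every ball in $(\mathcal F,h)$ can be covered by $e^V$ balls of half its radius. Then some $\mathcal F$-valued estimator $\widehat p$, based on $L$ independent samples from $p$, satisfies $\sup_{p\in\mathcal F}\mathbb E\,h^2(p,\widehat p)\le CV/L$ for an absolute constant $C$.

**Fact A.2 (Warren, 1968; see Alon, 1995).** A list of $n\ge v$ real polynomials of degree at most $g$ in $v$ variables takes at most $(8egn/v)^v$ sign vectors in $\{-,0,+\}^n$.

**Fact A.3 (Jayram, 2009; Foster et al., 2024).** Let $\mathsf P$ and $\mathsf P'$ be laws of a finite-valued sequence $(X_1,\dots,X_n)$, with conditional kernels $\mathsf P_t$ and $\mathsf P'_t$. For an absolute constant $C$,
$$
h^2(\mathsf P,\mathsf P')\le C\,\mathbb E_{\mathsf P}\sum_{t=1}^nh^2\big(\mathsf P_t(\cdot\mid X_{<t}),\,\mathsf P'_t(\cdot\mid X_{<t})\big).
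$$

**Lemma A.4 (Covering bound).** *Every $d$-ball in $\mathcal M_k$ can be covered by $\exp(O(k^2N\log N))$ balls of half its radius.*

*Proof.* The distance $d$ is the Euclidean distance between the vectors $(\sqrt{\mathbb P_Q(B,y)})_{B,y}$. These vectors have $M\le K(N+1)^K$ coordinates. On a ball of radius $r$, each coordinate lies in a subinterval of $[0,\infty)$ of length at most $2r$. Cut each such interval at no more than $\lceil4\sqrt M\rceil$ points, into pieces of length at most $r/(2\sqrt M)$.

The position of coordinate $(B,y)$ relative to a cut point $\tau$ is given by the sign of
$$
\big(\mu_{|B|}Q_B(y)-\tau^2\big)\prod_{s=1}^kP_s(B).
$$
This is a polynomial of degree at most $k+1$ in the $k(N+1)$ variables $\lambda_s$ and $P_s(x)$. There are $O(M^{3/2})$ such polynomials, and we repeat some if needed to apply Fact A.2. They take at most $\exp(O(k^2N\log N))$ sign vectors.

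Two mixtures in the ball with the same sign vector differ by at most $r/(2\sqrt M)$ in each coordinate, so their distance is at most $r/2$. One representative for each sign vector occurring in the ball gives the cover. ∎

## Appendix B: Events of Size $2k$ Are Necessary

The following example is of the type used by Zhao et al. (2016) to show non-identifiability of Plackett–Luce mixtures. Fix an outcome $x$. For $i=0,\dots,K-1$, let $P_i$ give weight $1/(i+1)$ to $x$ and weight $1$ to every other outcome. If $B$ contains $x$ and $j$ other outcomes, then $P_i(x\mid B)=1/(1+j(i+1))$. Put
$$
c_i=(-1)^i\binom{K-1}i\prod_{l=1}^{K-2}\big(1+l(i+1)\big),\qquad S_j=\sum_{i=0}^{K-1}\frac{c_i}{1+j(i+1)}.
$$

For $0\le j\le K-2$, the sum $S_j$ is a finite difference of order $K-1$ of a polynomial in $i$ of degree at most $K-2$. Hence $S_j=0$. In particular, $S_0=0$ says that the $k$ positive and the $k$ negative coefficients have the same total magnitude. After normalization, they define two $k$-mixtures. These mixtures give $x$ the same probability on every event of size at most $2k-1$. The other outcomes are symmetric, so the full response laws agree on these events.

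For $j=K-1$, divide the product in $c_i$ by $1+(K-1)(i+1)$, as polynomials in $i$. The remainder is the nonzero constant $\prod_{l=1}^{K-2}\big(1-l/(K-1)\big)$. The quotient contributes nothing to the finite difference, so (18) gives $S_{K-1}\ne0$. The two mixtures therefore differ on every event of size $2k$ that contains $x$. ∎
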